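# Optional stopping with the generalized Jeffreys's approximate Bayes factor: A sharp error bound, unbounded expected evidence, and controlling the type I error in monitored trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized Jeffreys's approximate objective Bayes factor ($\mathit{eJAB}$) turns a $p$-value, a sample size $n$, and the dimension $q$ of a test into a measure of evidence. Its implicit prior changes with $n$, so the usual guarantee for Bayes factors under optional stopping does not apply. We show that the price of optional stopping is the dimension. In the standard Gaussian model for group sequential trials, with information proportional to $n$, the null probability that $\mathit{eJAB}_{10}$ ever reaches $K$ is at most $q/K$. This holds for every $K$ and every schedule of interim analyses. For $q\geqslant2$, the factor $q$ is attained as $K\to\infty$, by both chi-squared and $F$-tests in normal linear models. No single supermartingale explains the bound, because stopping by time $N$ can raise the null expectation of $\mathit{eJAB}_{10}$ to an explicit multiple of $\ln N$. The proof continues the crossing probability to complex time and applies Harnack's inequality. It also shows that shrinking any prior on a normal mean at rate $n^{-\beta}$, $0\leqslant\beta<1/2$, inflates the error bound by at most $1/(1-2\beta)$.

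&nbsp;

Repeated significance testing of accumulating data inflates the type I error [1], and Bayes factors are often recommended as a remedy. With a simple null hypothesis and a fixed prior, the Bayes factor is a nonnegative martingale with mean one under the null. Ville's inequality states that such a martingale reaches $K$ with probability at most $1/K$, however long it is watched [2–4]. This guarantee extends to nuisance parameters with a group structure [5]. The inequality has also been extended to nonintegrable supermartingales [6] and refined to an identity [7]. All of these results need a supermartingale, and priors that depend on the design or the sample size generally do not supply one [8, 9].

Bayes factors computed from $p$-values often use such priors. In the scalar case, Jeffreys's approximate Bayes factor (JAB) and its finite-sample correction [10, 11] stay close to a Bayes factor with a fixed prior, and JAB has been advocated as valid under optional stopping [12]. Velidi et al. [13] introduced the generalization $\mathit{eJAB}$ for $q$-dimensional tests, gave conditions for its consistency, and applied it to 71,126 clinical trial results. It keeps the penalty $\sqrt n$ in every dimension, which requires a prior variance of order $n^{1/q-1}$. For $q\geqslant2$, the prior therefore collapses onto the null as a trial proceeds. Since trials may stop at an interim analysis, we ask how often a stopping rule can make $\mathit{eJAB}$ mislead.

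Existing methods give partial answers to questions of this kind. Operating characteristics of Bayes-factor designs can be computed for a given finite schedule [14]. Nonlinear renewal theory and the tangent approximation describe crossings of distant boundaries [15, 16]. Time-uniform bounds can be built by combining martingales tuned to different epochs, with a loss in the constants [17, 18]. Our bound differs in applying to the given statistic at every threshold and schedule, with a leading constant that cannot be improved. We know of no earlier inequality of this kind for a shrinking prior.

We make three contributions. First, we prove the bound $q/K$, with versions for finite horizons, unbalanced designs, and arbitrary shrinking priors. Second, we show that the factor $q$ is exact, locate the sample sizes at which the errors occur, and find the largest expected evidence that stopping can produce. Third, we derive monitoring thresholds for multi-arm trials. In particular, $q\cdot\mathit{eJAB}_{01}$ is a valid $p$-value under any stopping rule in the model above.

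## 1 Methodology

**Definition 1.1.** A trial tests $\mathcal H_0:\theta=0$ against $\mathcal H_1:\theta\neq0$, where $\theta\in\mathbb R^q$. It may be examined at deterministic sample sizes $2\leqslant n_1<n_2<\cdots$, called *looks*. Let $p_n$ be the unadjusted $p$-value at sample size $n$. Following [13], put

$$
E_n=\mathit{eJAB}_{10}=\frac1{\mathit{eJAB}_{01}}=\frac1{\sqrt n}\exp\left\{\frac12\left(1-n^{-1/q}\right)Q_{\chi^2_q}(1-p_n)\right\},
$$

where $Q_{\chi^2_q}$ is the chi-squared quantile function. The *probability of misleading evidence* at threshold $K$ is $\mathbb P_0(E_{n_k}\geqslant K\text{ for some }k)$.

For a probability measure $\Pi$ on $\mathbb R^q$ and $g>0$, write

$$
\mathit{BF}_\Pi(g,z)=\int\exp\left\{\sqrt g\,u^\top z-\tfrac12g|u|^2\right\}\Pi(du).
$$

For $\Pi=\mathcal N_q(0,I)$, this takes the familiar test-statistic form [19],

$$
\mathit{BF}_\Pi(g,z)=(1+g)^{-q/2}\exp\left\{\frac{g\,|z|^2}{2(1+g)}\right\}.\tag{1}
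$$

Thus $E_n$ equals (1) with $g=n^{1/q}-1$ and $|z|^2=Q_{\chi^2_q}(1-p_n)$.

Let $B$ be standard Brownian motion in $\mathbb R^q$. Then $X_t=e^{-t/2}B(e^t)$ is the stationary Ornstein–Uhlenbeck process, which is reversible with respect to the standard normal law $\gamma$. Given Borel sets $A_1,\dots,A_m$ and times $t_k$ with gaps $\delta_k=t_{k+1}-t_k>0$, define

$$
h(\delta)=\mathbb P(X_{t_k}\in A_k\text{ for some }k\leqslant m).
$$

**Lemma 1.2.** If $\kappa\geqslant1$ and $\delta_k/\kappa\leqslant\delta_k'\leqslant\kappa\delta_k$ for all $k$, then

$$
\frac{h(\delta')}{2-h(\delta')}\leqslant\kappa\,\frac{h(\delta)}{2-h(\delta)}.
$$

In particular, for $K\geqslant1$, the bound $h(\delta)\leqslant1/K$ implies $h(\delta')\leqslant2\kappa/(2K+\kappa-1)$.

*Proof:* Assume $\kappa>1$, and write $\delta'_k=\kappa^{s_k}\delta_k$ with $s_k\in[-1,1]$. The transition semigroup of $X$ is $e^{-tH}$, where $H$ is self-adjoint and nonnegative on $L^2(\gamma)$. By the spectral theorem, $e^{-wH}$ is a contraction that depends holomorphically on $w$ for $\operatorname{Re}w>0$.

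Let $I_k$ be multiplication by the indicator of the complement of $A_k$. If $\operatorname{Re}z>0$, then $\operatorname{Re}z^{s_k}>0$. Hence

$$
\Psi(z)=\int I_1e^{-\delta_1z^{s_1}H}I_2\cdots I_{m-1}e^{-\delta_{m-1}z^{s_{m-1}}H}I_m\mathbf 1\;d\gamma
$$

is holomorphic on the right half-plane, with $|\Psi|\leqslant1$. The Markov property gives $\Psi(1)=1-h(\delta)$ and $\Psi(\kappa)=1-h(\delta')$.

If $|\Psi|=1$ somewhere, then $\Psi$ is constant and the claim is immediate. Otherwise,

$$
v=\operatorname{Re}\frac{1-\Psi}{1+\Psi}
$$

is positive and harmonic. By Harnack's inequality, a positive harmonic function on the unit disc is, at $w$, at most $(1+|w|)/(1-|w|)$ times its value at $0$. The map $w=(z-1)/(z+1)$ turns this into $v(\kappa)\leqslant\kappa v(1)$, which is the claim. $\blacksquare$

The proof applies equally to other stationary reversible processes. Analytic continuation of symmetric semigroups is classical [20], and the conclusion is related in spirit to capacity comparisons for nonreversible chains [21].

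**Lemma 1.3.** Let $S_1,\dots,S_m$ be centered Gaussian vectors in $\mathbb R^q$ with independent increments and positive definite covariances $J_k$. Suppose that $J_{k+1}\preceq e^{\delta_k}J_k$ in the positive semidefinite order. Then, for all $w_k>0$,

$$
\mathbb P\left(S_k^\top J_k^{-1}S_k\geqslant w_k\text{ for some }k\right)\leqslant\mathbb P\left(|X_{t_k}|^2\geqslant w_k\text{ for some }k\right).
$$

The proof, in *Appendix A*, is a Gaussian interpolation of the kind used in [22, 23].

**Theorem 1.4.** Assume two monitoring conditions under $\mathcal H_0$:

- **C1**: $Q_{\chi^2_q}(1-p_{n_k})=S_k^\top J_k^{-1}S_k$, where the scores $S_k$ are centered Gaussian vectors with independent increments and deterministic, positive definite covariances $J_k$.
- **C2**: $J_{k+1}\preceq(n_{k+1}/n_k)^\lambda J_k$ for all $k$ and some $\lambda\geqslant1$.

Let $N=\sup_kn_k\leqslant\infty$ and $\kappa=\max\{1,\ \lambda q(1-N^{-1/q})\}$. Then, for every $K\geqslant1$,

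$$
\mathbb P_0(E_{n_k}\geqslant K\text{ for some }k)\leqslant\frac{2\kappa}{2K+\kappa-1}\leqslant\frac{\lambda q}{K}.\tag{2}
$$

In particular, the probability is at most $q/K$ when information is proportional to sample size.

*Proof:* It suffices to treat the first $m$ looks and let $m$ increase. Take $\Pi=\mathcal N_q(0,I)$ and put

$$
g_k=n_k^{1/q}-1,\qquad\delta_k=\ln(g_{k+1}/g_k),\qquad A_k=\{z:\mathit{BF}_\Pi(g_k,z)\geqslant K\}.
$$

The process

$$
\mathit{BF}_\Pi(g,X_{\ln g})=\int\exp\left\{u^\top B(g)-\tfrac12g|u|^2\right\}\Pi(du)
$$

is a nonnegative martingale in $g$ with mean one. Ville's inequality gives $h(\delta)\leqslant1/K$.

Along the curve $g=n^{1/q}-1$, we have $d\ln n/d\ln g=q(1-n^{-1/q})$. Therefore $\lambda\ln(n_{k+1}/n_k)\leqslant\kappa\delta_k$, and **C2** yields $J_{k+1}\preceq e^{\kappa\delta_k}J_k$. By (1), each $A_k$ is the complement of a centered open ball. Applying **C1**, Lemma 1.3 with gaps $\kappa\delta_k$, and Lemma 1.2 in turn,

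$$
\mathbb P_0(E_{n_k}\geqslant K\text{ for some }k\leqslant m)\leqslant h(\kappa\delta)\leqslant\frac{2\kappa}{2K+\kappa-1}.
$$

The second inequality in (2) follows from $1\leqslant\kappa\leqslant\lambda q$. $\blacksquare$

**Theorem 1.5.** Let the observations be independent $\mathcal N_q(\theta,I)$, and let $\Pi$ be any probability measure on $\mathbb R^q$. At look $k$, compute the Bayes factor for the prior $\theta=\sqrt{g_k/n_k}\,u$, where $u\sim\Pi$ and $0<g_1<g_2<\cdots$. Suppose that

$$
\frac1\kappa\leqslant\frac{\ln(n_{k+1}/n_k)}{\ln(g_{k+1}/g_k)}\leqslant\kappa\quad\text{for all }k.
$$

Then this Bayes factor reaches $K\geqslant1$ with null probability at most $2\kappa/(2K+\kappa-1)$. For the prior $\theta=n^{-\beta}u$ with $0\leqslant\beta<1/2$, the probability is at most $1/\{(1-2\beta)K\}$.

*Proof:* Define $\delta_k$ and $A_k$ from $g_k$ and $\Pi$ as in the preceding proof, so that again $h(\delta)\leqslant1/K$. The Bayes factor at look $k$ is $\mathit{BF}_\Pi(g_k,Z_k)$, where $Z_k$ is the standardized sample mean. Under $\mathcal H_0$, the sequence $(Z_k)$ has the law of $(X_{\ln n_k})$. Apply Lemma 1.2 with $\delta_k'=\ln(n_{k+1}/n_k)$. The last assertion is the case $g_k=n_k^{1-2\beta}$. $\blacksquare$

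**Remark 1.6.** The factor $q$ is a ratio of two clock speeds. The thresholds of $\mathit{eJAB}$ belong to a fixed-prior Bayes factor at time $g=n^{1/q}-1$, while the test statistic evolves in time $n$. On the logarithmic scale, the second clock runs up to $q$ times faster. For $q=\lambda=1$, Theorem 1.4 shows that the finite-sample form of JAB [10–12] obeys the bound $1/K$ for the $z$-test.

**Remark 1.7.** The consistency conditions of [13] concern one $p$-value at a time and cannot give such a bound. If the $p_n$ are independent and uniform, then $\mathbb P_0(E_n\geqslant K)=n^{-1/2+o(1)}$. By the second Borel–Cantelli lemma, every threshold is then crossed almost surely.

## 2 Analytical Studies

We examine the bound in the normal linear model

$$
y_i=x_i^\top\theta+z_i^\top\eta+\sigma\varepsilon_i,\tag{3}
$$

where $\eta\in\mathbb R^d$ is a nuisance parameter, $d\geqslant0$, and the $\varepsilon_i$ are independent standard normal variables. The covariates $(x_i,z_i)$ are deterministic and bounded, and their Gram matrix divided by $n$ has a positive definite limit. This covers regression and the analysis of variance or covariance. The $p$-value comes from the chi-squared test if $\sigma$ is known and from the $F$-test otherwise.

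### 2.1 Verifying the Monitoring Conditions

Condition **C1** is the canonical joint distribution of group sequential theory [24]. It holds exactly in (3) when $\sigma$ is known, as the reduction in *Appendix B* shows. For generalized linear and proportional-hazards models it is a large-sample approximation.

In (3), $J_k$ is a Schur complement of the full information matrix. Schur complements are monotone and positively homogeneous, so it is enough to check **C2** for the full matrix. In a one-way layout, that matrix is diagonal when the parameters are the arm means. Hence **C2** holds whenever no arm grows by more than the factor $(n_{k+1}/n_k)^\lambda$ between looks. Constant allocation proportions give $\lambda=1$.

### 2.2 Accuracy of the Error Bound

Put $a=q/2$ and $Y_n=\frac12Q_{\chi^2_q}(1-p_n)$. Under $\mathcal H_0$, $Y_n$ has the $\operatorname{Gamma}(a,1)$ distribution. Let $U_n$ be the logarithm of the generalized likelihood ratio of the test. After a linear change of parameters, we may assume that $\sigma=1$ and that the information for $\theta$, divided by $n$, tends to $I$. For $c>0$, let $\mathbb P_c$ be the law under which $\theta=\sqrt c\,\zeta$, with $\zeta\sim\mathcal N_q(0,I)$ independent of the errors. Then $G=|\zeta|^2/2$ is also $\operatorname{Gamma}(a,1)$.

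**Lemma 2.1.** The following hold for both tests.

(i) $Y_n$ is an increasing function of $U_n$. Moreover, $Y_n-U_n\to0$ whenever $U_n\to\infty$ and $U_n/n\to0$.

(ii) The $p$-values are adapted to a filtration on which the likelihood ratio $M_n$ of $\mathbb P_c$ to $\mathbb P_0$ lies between two increasing functions of $U_n$. Whenever $n\to\infty$, $cn\to\infty$, and $U_n/n\to0$, the logarithm of each function is

$$
U_n-a\ln(cn)-(1+o(1))\frac{U_n}{cn}+o(1).
$$

(iii) Let $N\to\infty$, $cN\to\infty$, and $c\ln N\to0$. Under $\mathbb P_c$, uniformly for $n/N$ in compact subsets of $(0,\infty)$,

$$
U_n/(cn)=G+o_P(1),\qquad U_n-U_{n-1}=o_P(1).
$$

The proof is in *Appendix B*. For the $F$-test, $M_n$ is a scale-invariant mixture martingale of the type in [25, 26]. The change of measure in the next proof follows the method of [15].

**Theorem 2.2.** In model (3), let the looks be $n_0,n_0+\ell,n_0+2\ell,\dots$, where $\ell\geqslant1$ is fixed and the test is defined from $n_0$ on. Let $\kappa>1$ and $\rho>0$, and let $g_n>0$ satisfy $g_n\sim\rho n^{1/\kappa}$. Let $\tau_K$ be the first look at which

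$$
(1+g_n)^{-a}\exp\{g_nY_n/(1+g_n)\}\geqslant K.
$$

Then $K\,\mathbb P_0(\tau_K<\infty)\to\kappa$ as $K\to\infty$. Conditionally on $\tau_K<\infty$, the variable $2\ln K/g_{\tau_K}$ converges in distribution to $\chi^2_q$.

In particular, for $q\geqslant2$ and either test,

$$
\lim_{K\to\infty}K\,\mathbb P_0(\mathit{eJAB}_{10}\geqslant K\text{ at some look})=q.
$$

*Proof:* Put $L=\ln K$, $N=(L/\rho)^\kappa$, and $r_n=1/(1+g_n)$. A crossing at $n$ means that $Y_n\geqslant b_n$, where

$$
b_n=\frac{L-a\ln r_n}{1-r_n},\qquad\text{or equivalently}\qquad Ke^{-b_n}=r_n^ae^{-r_nb_n}.\tag{4}
$$

Below, $K$ is large, and $C$ denotes positive constants that do not depend on $K$ or on the block of looks considered.

*Early looks.* If $n<L^{(1+\kappa)/2}$, then

$$
b_n\geqslant L(1+r_n)\geqslant L+C^{-1}L^{(\kappa-1)/(2\kappa)}.
$$

By the gamma tail and a union bound, these looks contribute $o(1/K)$.

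*Looks far from $N$.* Consider a block $[m,2m]$ with $m\geqslant\frac12L^{(1+\kappa)/2}$. Let $b=b_{n^*}$ be the smallest threshold among its looks. Then $L\leqslant b\leqslant C(L+\ln m)$, so $b/m\to0$ uniformly over these blocks.

By Lemma 2.1(i), a crossing at $n$ in the block forces $U_n\geqslant b-1$. By Lemma 2.1(ii) with $c=b/m$, it then forces $M_n\geqslant C^{-1}e^bb^{-a}$. Ville's inequality and (4) give

$$
K\,\mathbb P_0(\text{crossing in }[m,2m])\leqslant Cw^ae^{-w},\qquad w=r_{n^*}b.
$$

Write $t=m/N$. Then $w\geqslant C^{-1}t^{-1/\kappa}$, and for $t\geqslant1$ also $w\leqslant Ct^{-1/\kappa}(1+\ln t)$. The last display is therefore at most $C\min\{t^{1/\kappa},t^{-a/(2\kappa)}\}$. Summing over dyadic blocks and adding the early looks,

$$
\lim_{\epsilon\to0}\ \limsup_{K\to\infty}\ K\,\mathbb P_0(\text{crossing outside }[\epsilon N,N/\epsilon])=0.\tag{5}
$$

*Looks comparable to $N$.* Fix $0<t_-<t_+<\infty$. Let $\tau$ be the first crossing in the window $[t_-N,t_+N]$, with $\tau=\infty$ if there is none. Uniformly for $t=n/N\in[t_-,t_+]$, (4) gives

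$$
b_n=L+a\ln L+\frac a\kappa\ln t+t^{-1/\kappa}+o(1).\tag{6}
$$

Take $c=L/N$, so that $cn=tL$. Since $\kappa>1$, we have $c\ln N\to0$, and Lemma 2.1(iii) applies. Changing measure,

$$
K\,\mathbb P_0(\tau<\infty)=\mathbb E_c\left[K/M_\tau;\ \tau<\infty\right].
$$

At a crossing, $U_\tau\geqslant b_\tau-1$. By (6) and Lemma 2.1(ii), the integrand is therefore bounded uniformly in $K$. Also, $Y_n/L=tG+o_P(1)$ and $b_n/L\to1$ uniformly in the window. Apart from a null event, there are three cases.

If $1/G>t_+$, then $\tau=\infty$ with probability tending to one.

If $1/G<t_-$, then $U_\tau/L\to t_-G>1$, and so $K/M_\tau\to0$ in probability.

If $t_-<1/G<t_+$, then $\tau/N\to1/G$ in probability. With probability tending to one, the look before $\tau$ lies in the window and is not a crossing. Over $\ell$ observations, both $U_n$ and $b_n$ change by $o_P(1)$, so $U_\tau=b_\tau+o_P(1)$. Substituting (6) into Lemma 2.1(ii) yields

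$$
K/M_\tau\overset{P}{\to}G^{a/\kappa-a}\exp\{G-G^{1/\kappa}\}.
$$

Bounded convergence now gives

$$
K\,\mathbb P_0(\tau<\infty)\to\frac1{\Gamma(a)}\int_{1/t_+}^{1/t_-}y^{a/\kappa-1}e^{-y^{1/\kappa}}dy=\kappa\,\mathbb P\left(t_+^{-1/\kappa}<G<t_-^{-1/\kappa}\right).
$$

Together with (5), this shows that $K\,\mathbb P_0(\tau_K<\infty)\to\kappa$ and that

$$
K\,\mathbb P_0(\tau_K\leqslant tN)\to\kappa\,\mathbb P(G>t^{-1/\kappa})\quad\text{for every }t>0.
$$

Finally, $L/g_n\sim(n/N)^{-1/\kappa}$ and $2G\sim\chi^2_q$. The statement for $\mathit{eJAB}$ is the case $\kappa=q$ and $g_n=n^{1/q}-1$. $\blacksquare$

A balanced one-way layout with known variance, examined after each complete block, satisfies the hypotheses of both Theorem 1.4 with $\lambda=1$ and Theorem 2.2. Hence no constant smaller than $q$ works in the bound $q/K$ when $q\geqslant2$. The errors occur at sample sizes of order $(\ln K)^q$.

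The constant $1/(1-2\beta)$ in Theorem 1.5 is also optimal for $0<\beta<1/2$. To see this, take $\Pi$ standard normal and count each vector observation as $q$ scalar ones. Theorem 2.2 then applies with $\kappa=1/(1-2\beta)$, $\ell=q$, and $\rho=q^{-1/\kappa}$.

### 2.3 Expected Evidence at a Stopping Time

An *e-process* is a nonnegative process whose null expectation is at most one at every stopping time. The bound $q/K$ would follow from Markov's inequality if $E_n/q$ were an e-process. In fact, no positive constant multiple of $E_n$ is one.

**Theorem 2.3.** Let the observations be independent $\mathcal N_q(\theta,I)$ with $q\geqslant2$, and use the chi-squared test at every $n\geqslant2$. As $N\to\infty$, the supremum over stopping times satisfies

$$
\sup_{2\leqslant\tau\leqslant N}\mathbb E_0[E_\tau]\sim\left(1-\frac1q\right)\frac{(q/2e)^{q/2}}{\Gamma(q/2)}\,\ln N.
$$

*Proof:* Let $\phi_c$ be the $\mathcal N_q(0,cI)$ density, and put $c_n=(n^{1/q}-1)/n$. By (1), $E_n$ is the likelihood ratio averaged over $\phi_{c_n}$. Changing measure on each event $\{\tau=n\}$ gives

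$$
\mathbb E_0[E_\tau]=\int\mathbb E_\theta[\phi_{c_\tau}(\theta)]\,d\theta.\tag{7}
$$

Put $y=|\theta|^2/2$ and $f(v)=v^ae^{-v}/\Gamma(a)$. In polar coordinates, $\phi_c(\theta)\,d\theta$ is $f(y/c)\,dy/y$ times the uniform law of the direction. The function $f$ increases up to $v=a$ and decreases afterwards. We must show that the supremum is asymptotic to $f(a)(1-1/q)\ln N$.

For the upper bound, we maximize the integrand pointwise, as in normalized maximum likelihood [27]. For $2\leqslant n\leqslant N$, we have $c_n\in[c_-,1]$, where $c_-=(1-2^{-1/q})N^{1/q-1}$. Splitting the integral at $y=ac_-$ and $y=a$,

$$
\mathbb E_0[E_\tau]\leqslant\int_0^\infty\max_{c_-\leqslant c\leqslant1}f(y/c)\,\frac{dy}y=1+f(a)\ln\frac1{c_-}.
$$

For the lower bound, fix $\epsilon\in(0,1)$ and let $Z_n$ be $\sqrt n$ times the sample mean. By a union bound, there is an $n_0\geqslant\epsilon^{-q}$ such that the event

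$$
|Z_n-\sqrt n\,\theta|\leqslant\epsilon\sqrt q\,n^{1/(2q)}\quad\text{for all }n\geqslant n_0
$$

has probability at least $1-\epsilon$ under every $\theta$. Let $\tau$ be the minimum of $N$ and the first $n\geqslant n_0$ with $|Z_n|^2\geqslant qn^{1/q}$.

Put $v_n=\{(y/a)\,n^{1-1/q}\}^{1/2}$. On the event above, the stopping inequality fails while $v_n<1-\epsilon$ and holds once $v_n\geqslant1+\epsilon$. If $v_{n_0}\leqslant1$ and $v_N\geqslant1+\epsilon$, it follows that $1-\epsilon\leqslant v_\tau\leqslant(1+\epsilon)^2$. Hence

$$
a(1-\epsilon)^2\leqslant\frac y{c_\tau}=\frac{av_\tau^2}{1-\tau^{-1/q}}\leqslant\frac{a(1+\epsilon)^4}{1-\epsilon}.
$$

The values of $y$ with $v_{n_0}\leqslant1$ and $v_N\geqslant1+\epsilon$ have $dy/y$-measure $(1-1/q)\ln N-O(1)$. Restrict (7) to them, divide by $\ln N$, and let $N\to\infty$ and then $\epsilon\to0$. Continuity of $f$ gives the matching lower bound. $\blacksquare$

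## 3 Controlling the Type I Error in Monitored Clinical Trials with eJAB

Consider a trial with $q+1$ arms, constant allocation proportions, and a normal outcome with known variance. By Theorem 1.4, the rule that rejects equality of the means as soon as

$$
\mathit{eJAB}_{10}\geqslant K_\alpha=\frac\kappa\alpha-\frac{\kappa-1}2
$$

has type I error at most $\alpha$. The table evaluates this threshold and the bound (2), with entries rounded up.

| Arms | $q$ | Error bound at $K=20$, no horizon | $K_{.05}$, no horizon | $K_{.05}$, $n\leqslant1000$ |
|---|---|---|---|---|
| 2 | 1 | .050 | 20.0 | 20.0 |
| 3 | 2 | .098 | 39.5 | 38.3 |
| 4 | 3 | .143 | 59.0 | 53.2 |
| 5 | 4 | .187 | 78.5 | 64.7 |
| 10 | 9 | .375 | 176.0 | 94.6 |

With three arms, $Q_{\chi^2_2}(1-p)=-2\ln p$. The rule without a horizon then rejects when

$$
p_n\leqslant(39.5\sqrt n)^{-\sqrt n/(\sqrt n-1)}.
$$

The right side is about $.0012$ at $n=144$ and $.00066$ at $n=900$. Under a fixed alternative, the Wald statistic grows linearly in $n$ almost surely, so the rule has power one.

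The reader of a registry may see only $(p,n,q)$ and not the stopping rule. Suppose that the reported $p$-value is unadjusted and that **C1** and **C2** hold with $\lambda=1$ at the possible stopping points. Whatever rule $\tau$ was used,

$$
\mathbb P_0\left(q\cdot\mathit{eJAB}_{01}\leqslant\alpha\text{ at }\tau\right)\leqslant\alpha\quad\text{for all }\alpha\in(0,1).
$$

Thus $\min\{1,\ q\cdot\mathit{eJAB}_{01}\}$ is a valid $p$-value that needs only those three numbers. By Theorem 2.3, however, the stopped value of $\mathit{eJAB}_{10}/q$ can have null expectation above one. It should not be used in methods for combining studies that require this expectation to be at most one.

## 4 Conclusions

For Gaussian scores with information proportional to sample size, optional stopping multiplies the bound on misleading evidence for $\mathit{eJAB}$ by the dimension of the test. The factor does not grow with the number of looks, and it is exact in the limit of strong evidence. For $q\geqslant2$, this guarantee holds even though the largest expected stopped evidence diverges. The argument compares two clocks, and it applies to shrinking priors of any shape.

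The bound at finite $K$ requires **C1**. For $F$-tests with $q\geqslant2$, we have proved that the same constant governs the limit $K\to\infty$, but not that $q/K$ is a bound at every threshold. We have not established a rate for that limit. The $t$-test and the discrete and rank tests to which $\mathit{eJAB}$ is also applied are not covered.

## Appendix A: Proof of Lemma 1.3

We use Prékopa's theorem [28]: integrating a log-concave function over some of its variables gives a log-concave function of the others.

**Symmetric Transitions.** Put $Z_k=O_kJ_k^{-1/2}S_k$ with $O_k$ orthogonal. This is a Gaussian Markov chain with standard normal marginals, and $|Z_k|^2=S_k^\top J_k^{-1}S_k$. By polar decomposition, the $O_k$ can be chosen successively so that

$$
\operatorname{Cov}(Z_{k+1},Z_k)=O_{k+1}J_{k+1}^{-1/2}J_k^{1/2}O_k^\top
$$

is symmetric and positive definite. Its squared eigenvalues are the eigenvalues of $J_{k+1}^{-1}J_k$, which lie in $[e^{-\delta_k},1]$. It therefore equals $e^{-R_k/2}$ for some $0\preceq R_k\preceq\delta_kI$. The transition operator is $P_{R_k}$, where

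$$
P_Rf(x)=\int f\left(e^{-R/2}x+(I-e^{-R})^{1/2}\xi\right)\gamma(d\xi).
$$

The semigroup $(P_{tR})_{t\geqslant0}$ is self-adjoint on $L^2(\gamma)$, with Dirichlet form $\frac12\int\nabla f^\top R\,\nabla g\,d\gamma$. The chain $(X_{t_k})$ is the case $R_k=\delta_kI$. The probability of no crossing is continuous in the $R_k$, since spheres are $\gamma$-null. We may thus assume that each $R_k$ is positive definite.

**Interpolation.** Replace $R_k$ by $\delta_kI$ for $k=m-1,\dots,1$, in that order. We show that no replacement increases the probability of no crossing. Just before step $k$, this probability is $\langle f,P_{R_k}g\rangle$, where

$$
f(x)=\mathbb P(|Z_j|^2<w_j\text{ for all }j\leqslant k\mid Z_k=x),
$$

$$
g(x)=\mathbb P(|Z_j|^2<w_j\text{ for all }j>k\mid Z_{k+1}=x).
$$

Both functions are even, and both are log-concave by Prékopa's theorem. The later transitions have already been replaced, so $g$ is also radial.

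For $0<t<1$, the functions $f_t=P_{tR_k}f$ and $g_t=P_{(1-t)\delta_kI}\,g$ keep these properties and are smooth with bounded derivatives. The inner product $\langle f_t,g_t\rangle$ is continuous on $[0,1]$. It equals the probability after the replacement at $t=0$ and before it at $t=1$. Its derivative is

$$
\frac12\int\nabla f_t^\top(\delta_kI-R_k)\nabla g_t\,d\gamma.
$$

Since $\delta_kI-R_k\succeq0$, it suffices to show that $\int\partial_ef_t\,\partial_eg_t\,d\gamma\geqslant0$ for every unit vector $e$.

**Sign of the Derivative.** Write $g_t(x)=\psi(|x|)$, where $\psi'\leqslant0$ by log-concavity. Let $\varphi(s)$ be the density of $\gamma$ at radius $s$, and put $\Omega(x)=\int_{|x|}^\infty|\psi'(s)|\varphi(s)\,ds$. Then $\nabla\Omega(x)=\varphi(|x|)\nabla g_t(x)$. Integration by parts gives

$$
\int\partial_ef_t\,\partial_eg_t\,d\gamma=-\int\Omega\,\partial_e^2f_t\,dx=-\int_0^\infty|\psi'(s)|\varphi(s)\left\{\int_{|x|<s}\partial_e^2f_t(x)\,dx\right\}ds.
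$$

The expression in braces is the second derivative at $v=0$ of $v\mapsto\int_{|x|<s}f_t(x+ve)\,dx$. This function is even and log-concave, so it is largest at zero. The expression in braces is therefore nonpositive. $\blacksquare$

## Appendix B: Proof of Lemma 2.1

**Removing the Nuisance Parameter.** We use recursive residuals [29]. For $n\geqslant n_0$, the orthogonal complements in $\mathbb R^n$ of the nuisance columns have dimension $D=n-d$. They are nested after padding with zeros. In a nested orthonormal basis, the coordinates of the data are independent $\mathcal N(\tilde x_i^\top\theta,\sigma^2)$ variables, indexed by $d<i\leqslant n$. For $i>n_0$,

$$
\tilde x_i=(x_i-C_{i-1}z_i)\Big\{1+z_i^\top\Big(\sum_{j<i}z_jz_j^\top\Big)^{-1}z_i\Big\}^{-1/2},
$$

where $C_{i-1}$ is the coefficient matrix from regressing $x$ on $z$ in the first $i-1$ cases. These matrices converge, so the $\tilde x_i$ are bounded. Their Gram matrix is the Schur complement of the full Gram matrix.

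Rename these coordinates $y_i$, drop the tildes, and normalize as in Section 2.2. With sums over $d<i\leqslant n$, put

$$
S_n=\sum x_iy_i,\qquad J_n=\sum x_ix_i^\top,\qquad V_n=S_n^\top J_n^{-1}S_n,\qquad T_n=\sum y_i^2,
$$

so that $J_n/n\to I$. The likelihood ratio defining $U_n$ is computed from these coordinates. Thus $U_n=V_n/2$ for the chi-squared test, and $U_n=-\frac D2\ln(1-V_n/T_n)$ for the $F$-test.

**Part (i).** For the chi-squared test, $Y_n=U_n$. For the $F$-test, $V_n/T_n$ is $\operatorname{Beta}(a,D/2-a)$ under $\mathcal H_0$. With $s=2u/D$, the ratio of the null density of $U_n$ at $u$ to the $\operatorname{Gamma}(a,1)$ density is

$$
\frac{\Gamma(D/2)}{\Gamma(D/2-a)(D/2)^a}\left(\frac{1-e^{-s}}s\right)^{a-1}e^{as}.
$$

Since $e^{-s}\leqslant(1-e^{-s})/s\leqslant1$, this is $\exp\{O((1+u)/n)\}$ uniformly in $u>0$. Integrating, the ratio of the two upper tails at $u$ tends to one when $u=o(n)$. By definition, the gamma tail at $Y_n$ equals $p_n$, the null tail at $U_n$. The gamma hazard rate tends to one, so $Y_n-U_n\to0$.

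**Part (ii).** For the chi-squared test, use the filtration of the vector $y=(y_{d+1},\dots,y_n)$. For the $F$-test, use that of its direction $y/|y|$, which determines all earlier directions. If $y\sim\mathcal N_D(0,\Sigma)$, its direction has density $\det(\Sigma)^{-1/2}(\omega^\top\Sigma^{-1}\omega)^{-D/2}$ at $\omega$, relative to the uniform law. By the Woodbury identity, the two likelihood ratios are

$$
M_n=\det(I+cJ_n)^{-1/2}e^{(1-\nu)V_n/2}
$$

and

$$
M_n=\det(I+cJ_n)^{-1/2}\left\{1-(1-\nu)\frac{V_n}{T_n}\right\}^{-D/2},
$$

where $\nu V_n=S_n^\top J_n^{-1}(I+cJ_n)^{-1}S_n$.

The number $\nu$ lies between the extreme eigenvalues of $(I+cJ_n)^{-1}$. Replacing it by either one gives an increasing function of $U_n$. Both eigenvalues are $(1+o(1))/(cn)$, and $\frac12\ln\det(I+cJ_n)=a\ln(cn)+o(1)$. This settles the chi-squared case. For the $F$-test, note in addition that when $U_n/n\to0$,

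$$
-\frac D2\ln\left\{1-(1-\nu)\frac{V_n}{T_n}\right\}=U_n-\frac D2\ln\left\{1+\nu\left(e^{2U_n/D}-1\right)\right\}=U_n-(1+o(1))\nu U_n.
$$

**Part (iii).** All estimates below are uniform over the stated range of $n$. Kolmogorov's maximal inequality gives

$$
\hat\theta_n=J_n^{-1}S_n=\theta+O_P(N^{-1/2})=\sqrt c\,(\zeta+o_P(1)).
$$

Hence $V_n/(2cn)=G+o_P(1)$. The strong law gives $T_n/n=1+o_P(1)$, so $V_n/T_n=O_P(c)$. The first assertion follows for both tests.

For the second, $\max_{i\leqslant n}|y_i|=O_P(\sqrt{\ln N})$. The updating formula for the residual sum of squares $T_n-V_n$ gives

$$
V_n-V_{n-1}=y_n^2-\frac{(y_n-x_n^\top\hat\theta_{n-1})^2}{1+x_n^\top J_{n-1}^{-1}x_n}=O_P\left(\sqrt{c\ln N}+\frac{\ln N}N\right)=o_P(1).
$$

This settles the chi-squared case. For the $F$-test, the increment of $V_n/T_n$ is $o_P(1/N)+O_P(c\ln N/N)=o_P(1/N)$, which changes $U_n$ by $o_P(1)$. Increasing $D$ by one changes it by a further $O_P(c)=o_P(1)$. $\blacksquare$
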